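# A Short Proof of the Error Bound for Contextual Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contextual gradient descent (CGD) is a data-driven method for stochastic programs in which the distribution of the random parameter depends on both a covariate and the decision. The main theorem of Liu, Liu, Liu, Zhang and Qin says that, for a strongly convex loss, its iterates approach a neighborhood of the global optimum at a geometric rate. We give a short, self-contained proof. It expands one square, for a single realization of the random parameter, and turns the resulting linear inequality into the final bound by one convex combination. The proof covers stable points on the boundary of the feasible set and allows better constants. Two conditions that the original proof uses tacitly are made explicit, and counterexamples show that neither can be dropped.

**Key words:** contextual optimization, decision dependency, performative prediction

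## 1 Introduction

A firm that sets a price changes the demand it will face, and it usually sees side information before it acts. Such problems take the form

$$\min_{x\in\mathcal X}\ g(x)=\mathbb E_{y\sim f(y\mid x,z)}[l(x,y)], \tag{1}$$

with decision $x$, observed covariate $z$, random parameter $y$ and loss $l$. The conditional distribution $f$ is known only through historical data.

Liu et al. (n.d.) attack (1) by projected descent along a weighted average of historical loss gradients. This direction ignores how a move in $x$ changes the distribution, so the method need not reach an optimum. Their main result, Theorem 3, shows that strong convexity limits the damage. Up to a geometrically decaying term and a statistical error, the iterates lie within $2L_y\varepsilon/\gamma$ of the optimum. Here $\varepsilon$ measures decision dependence, $\gamma$ is the modulus of strong convexity, and $L_y$ is the Lipschitz constant of the loss in $y$.

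Their proof squares the whole update, which multiplies the descent term, the distribution shift and the estimation error together. Most of the work then goes into the resulting quadratic recursion. If only the descent term is squared, that work is unnecessary.

### 1.1 Contributions

**First, we prove the theorem directly.** The proof in Section EC.1.1 uses only first-order optimality, the basic properties of Euclidean projection and the definition of the earth mover's distance. It needs no duality theorem, co-coercivity inequality, roots of quadratics, case analysis or summed series.

**Second, we obtain the optimality gap from the same inequalities.** Liu et al. combine two theorems to reach a limiting gap of $2\varepsilon^2L_y^2/\gamma$. We get $\varepsilon^2L_y^2/(2\gamma)$, for the last iterate and with a fixed step size.

**Third, we clarify the hypotheses.** The original proof uses one Lipschitz constant for the gradient in both arguments, and it uses consistency of the gradient estimate uniformly in the decision. We show that the bound can fail without either condition. We also verify the second condition for Gaussian kernel weights. These supplements play no part in the proof of the theorem.

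### Organizations

Section 2 compares the proof with earlier ones, Section 3 sets up the model, Section 4 states the results, and Section 5 concludes. The proofs are in the E-Companion.

### Notations

Norms are Euclidean, $\nabla$ is the gradient in $x$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The covariate $z$ is fixed, and $\mathbb E_u$ is the expectation over $y\sim f(y\mid u,z)$.

## 2 Literature Review

CGD builds on the weighted sample average approximation of Bertsimas and Kallus (2020), and an earlier form of it appears in Liu and Zhang (2023). With exact expectations it is the repeated gradient descent of Perdomo et al. (2020). Those authors introduced stable points and bounded their distance to the optimum (their Theorem 4.3). Step 3 of our proof is their argument, written out in full.

One line of analysis expands the squared distance after a full update. Mendler-Dünner et al. (2020) bound the resulting inner product and squared norm separately, with a change of distribution in each, and assume an interior stable point. Lee and Zrnic (2026, Lemma C.1) adapt this argument to remove the interiority assumption. For exact gradients they obtain the contraction factor that corresponds to $C^2$ below. Liu et al. import the two estimates of the interior case and add the estimation error. They then solve two quadratics, study the infimum of the distance sequence by cases, and cite the bound of Perdomo et al. One of the imported estimates forces the expected gradient to vanish at the stable point, which can fail on the boundary.

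A second line splits the update into a step for a fixed distribution and a perturbation. We take this idea from Drusvyatskiy and Xiao (2023) and Wood et al. (2022). In the former paper, the splitting covers the gradient method on half of the admissible range of $\varepsilon$, and a separate argument gives the full range. Wood et al. (Theorems 3.3 and 4.1) treat the full range with inexact gradients, and theirs is the closest proof to ours. It relies on a gradient deviation lemma based on Kantorovich–Rubinstein duality, and on the sharp contraction factor of a static gradient step. That factor is quoted without proof, and its usual derivation goes through co-coercivity. They then unroll the recursion to obtain a bound in the form of a sum.

Our observation is that the sharp factor is not needed. The elementary estimate for strongly monotone maps (see Facchinei and Pang 2003, Section 12.1) already has the right first-order term in the step size. Its second-order term fits within the constant of Liu et al. Compared with the first line, we therefore change distribution once per step and have no cross terms to estimate. Compared with the second, we dispense with the contraction lemma, duality and the unrolling. The saving over Liu et al. is large. The saving over Wood et al. is smaller, since we share their overall strategy.

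## 3 Preliminary

### 3.1 Problem Setting and Assumptions

The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. All conditional distributions are supported in a set $\Omega\subseteq\mathbb R^q$ and have finite means. The earth mover's distance $W_1$ between two distributions is the infimum of $\mathbb E\|y-y'\|$ over their couplings $(y,y')$.

ASSUMPTION 1 **(Sensitivity).** *For all $u,v\in\mathcal X$, $\ W_1\big(f(\cdot\mid u,z),f(\cdot\mid v,z)\big)\le\varepsilon\|u-v\|$.*

ASSUMPTION 2 **(Loss Function).** *On $\mathcal X\times\Omega$, the loss is $L_1$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$. Its gradient is $L_1^c$-Lipschitz in $x$ and $L_2^c$-Lipschitz in $y$. For some $\gamma>0$ and all $u,v\in\mathcal X$, $y\in\Omega$,*

$$l(v,y)\ge l(u,y)+\nabla l(u,y)^T(v-u)+\frac\gamma2\|v-u\|^2. \tag{2}$$

DEFINITION 1 (STABLE POINT). A point $x_{PS}\in\mathcal X$ is *stable* if it minimizes $x\mapsto\mathbb E_{x_{PS}}[l(x,y)]$ over $\mathcal X$.

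As in Liu et al., we suppose that a stable point $x_{PS}$ and an optimal solution $x^*$ of (1) exist.

### 3.2 Contextual Gradient Descent Algorithm

Given data $\{(x^i,z^i,y^i)\}_{i=1}^N$ and weights $w^i$, the contextual gradient and the quantity it estimates are

$$\hat G_N(x)=\sum_{i=1}^N w^i(x,z)\nabla l(x,y^i),\qquad G(x)=\mathbb E_x[\nabla l(x,y)].$$

From any $x_N^0\in\mathcal X$, CGD with step size $\eta>0$ computes

$$x_N^{k+1}=\Pi_{\mathcal X}\big(x_N^k-\eta\hat G_N(x_N^k)\big).$$

Consistency of the weights is a standing hypothesis in the convergence analysis of Liu et al. We state it as follows.

ASSUMPTION 3 **(Consistent Weights).** *Along the observed data sequence, $\sup_{x\in\mathcal X}\|\hat G_N(x)-G(x)\|\to0$ as $N\to\infty$.*

## 4 Convergence Analysis

### 4.1 Convergence under the Strongly Convex Case

THEOREM 1 **(Distance to the Optimal Solution).** *Let Assumptions 1–3 hold. Take any $A\le\gamma-\varepsilon L_2^c$, any $B\ge L_1^c/\sqrt2$, and any $\eta>0$ with $0<1-\eta A+\eta^2B^2<1$. For $\zeta>0$, put*

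$$C=\sqrt{1-\eta A+\eta^2B^2},\qquad M=\frac{2\zeta}{A-\eta B^2}.$$

*Then there is $N_0$ such that, for all $N>N_0$ and all $k\ge0$,*

$$\|x_N^k-x^*\|\le\max\big\{C^k\|x_N^0-x_{PS}\|,\ M\big\}+\frac{2L_y\varepsilon}{\gamma}. \tag{3}$$

This contains Theorem 3 of Liu et al. They take $A=\gamma-\varepsilon L_1^c$ and $B=L_1^c\sqrt{1+\varepsilon^2}$. These values are admissible when $L_1^c$ serves as the Lipschitz constant of the gradient in both arguments, as it does in their proof (see Section 4.2). Their step size condition, $0<2B^2\eta^2-2A\eta+1<1$, says that $1/2<C^2<1$. In place of $M$ they have

$$2UB(\eta,\zeta)=\frac{\zeta}{A-\eta B^2}\Big(1+\sqrt2\eta B+\sqrt{2\eta(A-\eta B^2)+(1+\sqrt2\eta B)^2}\Big),$$

which exceeds $M$ because the expression in parentheses exceeds $2$. The choice $B=L_1^c/\sqrt2$ at least doubles their range of step sizes.

The proof also bounds the objective value.

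COROLLARY 1 **(Optimality Gap).** *In the setting of Theorem 1, for all $N>N_0$ and $k\ge0$,*

$$g(x_N^k)-g(x^*)\le(L_1+\varepsilon L_y)\max\big\{C^k\|x_N^0-x_{PS}\|,\ M\big\}+\frac{\varepsilon^2L_y^2}{2\gamma}.$$

### 4.2 The Two Tacit Conditions

Liu et al. name two constants, $L_1^c$ and $L_2^c$, but define $A$ using the first alone. The estimates they import were proved for a common constant, so their proof presupposes $L_2^c\le L_1^c$. This can always be arranged by enlarging $L_1^c$, at the cost of a smaller $A$.

Similarly, their consistency statement (Lemma 1) is pointwise, for almost every decision. Their proof applies it at all iterates with a single $N_0$. Assumption 3 expresses this use, and it is the form stated in Liu and Zhang (2023, Proposition 1).

No proof could do without these two readings.

PROPOSITION 1 **(Counterexamples).** *With the constants of Liu et al., the bound of their Theorem 3 can fail under Assumptions 1 and 2 in each of the following cases:*

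*(a) Assumption 3 holds, but $L_2^c>L_1^c$.*

*(b) $L_2^c=L_1^c$, but $\hat G_N(x)\to G(x)$ only for almost every $x$.*

Theorem 1 applies to any consistent weights. So that the kernel case does not rest on a quoted consistency theorem, we verify Assumption 3 for the Gaussian kernel adopted by Liu et al. Results of this kind are classical (Nadaraya 1970, Hansen 2008), and we use the standard covering argument.

PROPOSITION 2 **(Kernel Weights).** *Let $\mathcal X$ and $\Omega$ be bounded, and let Assumptions 1 and 2 hold for every $z\in\mathcal Z$ with the same constants. Suppose the data are i.i.d., $y^i$ has conditional distribution $f(\cdot\mid x^i,z^i)$, and $(x^i,z^i)$ has a density on $\mathcal X\times\mathcal Z\subseteq\mathbb R^m$ with values in $[a,b]\subset(0,\infty)$. Let*

$$w^i(x,z)=\frac{K_i(x)}{\sum_jK_j(x)},\qquad K_i(x)=\exp\Big(-\frac{\|(x,z)-(x^i,z^i)\|^2}{2h^2}\Big),$$

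*where $h=h_N\to0$ and $Nh^m/\log N\to\infty$. Then, for almost every $z\in\mathcal Z$, Assumption 3 holds almost surely.*

## 5 Conclusion and Future Directions

The error bound for CGD follows from an elementary contraction estimate for one realization of the loss. Distribution shift and estimation error enter afterwards, as additive terms. The weights affect the proof only through their error at the iterates. Finite-sample uniform bounds for other weights, such as random forests, would therefore give explicit values of $N_0$ with no change to the argument.

## References

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3), 1025-1044.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Drusvyatskiy, D., L. Xiao. 2023. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48 (2), 954-998.

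Facchinei, F., J.-S. Pang. 2003. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

Folland, G. B. 1999. *Real Analysis: Modern Techniques and Their Applications*. Wiley.

Hansen, B. E. 2008. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24 (3), 726-748.

Lee, J., T. Zrnic. 2026. Partially performative prediction. arXiv:2606.07890.

Liu, W., X. Liu, M. Liu, Z.-H. Zhang, H. Qin. n.d. Tackling decision dependency in contextual stochastic optimization. Manuscript.

Liu, W., Z.-H. Zhang. 2023. Solving data-driven newsvendor pricing problems with decision-dependent effect. arXiv:2304.13924.

Mendler-Dünner, C., J. C. Perdomo, T. Zrnic, M. Hardt. 2020. Stochastic optimization for performative prediction. *Advances in Neural Information Processing Systems*, 33.

Nadaraya, E. A. 1970. Remarks on non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications*, 15 (1), 134-137.

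Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *International Conference on Machine Learning*, 7599-7609.

Wood, K., G. Bianchin, E. Dall'Anese. 2022. Online projected gradient descent for stochastic optimization with decision-dependent distributions. *IEEE Control Systems Letters*, 6. arXiv:2107.09721.

# E-Companion

## EC.1 Proofs

### EC.1.1 Proof of Theorem 1

Choose $N_0$ so that $\|\hat G_N-G\|\le\zeta$ on $\mathcal X$ for $N>N_0$. Write $p=x_{PS}$ and $r_k=\|x_N^k-p\|$. The first-order condition in Definition 1 is

$$G(p)^T(x-p)\ge0\ \text{ for all }x\in\mathcal X,\qquad\text{equivalently}\qquad p=\Pi_{\mathcal X}(p-\eta G(p)). \tag{EC.1}$$

(We may differentiate under the expectation because $l$ is Lipschitz in $x$.) If $\phi$ is $L$-Lipschitz, with scalar or vector values, then $\|\mathbb E[\phi(y)-\phi(y')]\|\le L\,\mathbb E\|y-y'\|$ for every coupling. Assumption 1 therefore gives

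$$\|\mathbb E_u\phi-\mathbb E_v\phi\|\le L\varepsilon\|u-v\|. \tag{EC.2}$$

**Step 1: one iteration.** Let $x=x_N^k$ and $\Delta(y)=\nabla l(x,y)-\nabla l(p,y)$. Then $\|\Delta(y)\|^2\le2B^2r_k^2$, and (2) applied in both directions gives $\Delta(y)^T(x-p)\ge\gamma r_k^2$. Hence

$$\|x-p-\eta\Delta(y)\|^2\le(1-2\eta\gamma+2\eta^2B^2)\,r_k^2.$$

Since $\sqrt t\le(1+t)/2$, this norm is at most $(1-\eta\gamma+\eta^2B^2)r_k$ for every $y$. By (EC.1), nonexpansiveness of the projection, and (EC.2) for $\nabla l(x,\cdot)$,

$$\begin{aligned}
r_{k+1}&\le\big\|x-p-\eta\big(\hat G_N(x)-G(p)\big)\big\|\\
&\le\mathbb E_p\|x-p-\eta\Delta(y)\|+\eta\big\|\hat G_N(x)-\mathbb E_p\nabla l(x,y)\big\|\\
&\le(1-\eta\gamma+\eta^2B^2)r_k+\eta(\zeta+\varepsilon L_2^c\,r_k)\ \le\ C^2r_k+\eta\zeta.
\end{aligned}$$

**Step 2: all iterations.** We have $\eta\zeta=(1-C^2)M/2\le(1-C)M$. Thus

$$r_{k+1}\le C\cdot(Cr_k)+(1-C)\cdot M\le\max\{Cr_k,\ M\},$$

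and induction gives $r_k\le\max\{C^kr_0,M\}$.

**Step 3: the optimum** (after Perdomo et al. 2020). Let $s=\|x^*-p\|$. Average (2) with $u=p$, $v=x^*$ under $\mathbb E_p$, drop the linear term by (EC.1), and apply (EC.2) to $l(x^*,\cdot)$:

$$g(p)+\frac\gamma2s^2\le\mathbb E_p[l(x^*,y)]\le g(x^*)+\varepsilon L_ys. \tag{EC.3}$$

Since $g(x^*)\le g(p)$, we get $s\le2L_y\varepsilon/\gamma$. Now $\|x_N^k-x^*\|\le r_k+s$ proves (3). ∎

### EC.1.2 Proof of Corollary 1

By (EC.3), $g(p)-g(x^*)\le\varepsilon L_ys-\gamma s^2/2\le\varepsilon^2L_y^2/(2\gamma)$. By Assumption 2 and (EC.2), $g(x_N^k)-g(p)\le(L_1+\varepsilon L_y)r_k$. Add the two inequalities and use Step 2. ∎

### EC.1.3 Proof of Proposition 1

**(a)** Let $\mathcal X$ be the triangle $\{x\in\mathbb R^2:7|x_2|\le x_1\le1\}$. Let $y=x/4+\xi$ with $\xi$ uniform on $[-1,1]^2$, and let

$$l(x,y)=\|x\|^2-x_1+(4.04-4x_1)y_1+28x_2y_2.$$

Then $\varepsilon=1/4$, $\gamma=L_1^c=2$ and $L_2^c=28$. We may take $L_y=4.04$, because $|4.04-4x_1|+28|x_2|\le4.04$ on $\mathcal X$. Direct computation gives

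$$g(x)=0.01x_1+8x_2^2,\qquad G(x)=(x_1-1,\ 9x_2).$$

So $x^*=(0,0)$, $x_{PS}=(1,0)$ and $2L_y\varepsilon/\gamma=1.01$. The constants of Liu et al. are $A=3/2$ and $B^2=17/4$. The step size $\eta=1/4$ meets their condition, since $2B^2\eta^2-2A\eta+1=25/32$. Proposition 2, with a uniform design and an irrelevant covariate, supplies weights satisfying Assumption 3.

At the vertices $v_\pm=(1,\pm1/7)$ we have

$$v_\pm-\eta G(v_\pm)=v_\mp+(0,\mp1/28).$$

The offset $(0,\mp1/28)$ has a strictly negative inner product with both edge vectors leaving $v_\mp$. Hence this point, and every point near it, projects to $v_\mp$. For all large $N$, CGD started at $v_+$ therefore alternates between $v_+$ and $v_-$. Its distance to $x^*$ is always $\sqrt{50}/7>1.01$, which violates the bound for small $\zeta$ and large $k$.

**(b)** Let $\mathcal X=[-1,1]$, $l(x,y)=(x-y)^2/2$ and $\eta=1/2$, with i.i.d. data in which $y$ is uniform on $[-2,2]$ for every decision. Then $\varepsilon=0$, $\gamma=L_1^c=L_2^c=1$ and $x^*=x_{PS}=0$. Use equal weights, except that at $x=1$ all weight goes to the largest observation. Almost surely, $\hat G_N(x)\to G(x)$ for all $x\ne1$, while $\hat G_N(1)<0$ for large $N$. CGD started at $1$ then stays there, which again violates the bound for small $\zeta$ and large $k$. ∎

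### EC.1.4 Proof of Proposition 2

We use two textbook results.

- *Lebesgue's differentiation theorem* (Folland 1999). At almost every point, the averages of a locally integrable function over shrinking balls centered there converge to its value.
- *Bernstein's inequality* (Boucheron et al. 2013). If $\xi_i$ are independent and centered, $|\xi_i|\le\beta$ and $\sum_i\operatorname{Var}\xi_i\le\sigma^2$, then $\mathbb P(|\sum_i\xi_i|>\tau)\le2\exp\big(-\tau^2/(2\sigma^2+2\beta\tau/3)\big)$.

The gradient $\nabla l$ is Lipschitz on the bounded set $\mathcal X\times\Omega$, so it is bounded. By (EC.2), $G$ is $(L_1^c+\varepsilon L_2^c)$-Lipschitz.

**Choice of $z$.** Write $G_{z'}$ for $G$ at covariate $z'$, with $G_{z'}=0$ outside $\mathcal Z$. Apply Lebesgue's theorem to the indicator of $\mathcal Z$ and to the functions $z'\mapsto\|G_{z'}-\psi\|_\infty$, where $\psi$ ranges over a countable dense subset of $C(\mathcal X;\mathbb R^d)$. Taking $\psi$ close to $G_z$ shows that almost every $z\in\mathcal Z$ has two properties. It is a density point of $\mathcal Z$, and the averages of the bounded function $\omega(z')=\|G_{z'}-G_z\|_\infty$ over balls shrinking to $z$ tend to zero. Fix such a $z$, and write $\hat G_N-G=U_N/V_N$ with

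$$U_N(x)=\frac1{Nh^m}\sum_iK_i(x)\big(\nabla l(x,y^i)-G(x)\big),\qquad V_N(x)=\frac1{Nh^m}\sum_iK_i(x).$$

**Means.** Let $D$ be the diameter of $\mathcal X$. For $h\le D$, the set $x+(h/D)(\mathcal X-x)$ lies in $\mathcal X$ and within distance $h$ of $x$. Therefore

$$\mathbb EV_N(x)\ge\frac ae\cdot\frac{\operatorname{vol}\mathcal X}{D^d}\cdot\frac{\operatorname{vol}\{z'\in\mathcal Z:\|z'-z\|\le h\}}{h^{m-d}}.$$

The volume of $\mathcal X$ is positive because the design has a density. So the right side is bounded away from zero for large $N$, uniformly in $x$.

By (EC.2) at covariate $z^i$, the conditional mean of $\nabla l(x,y^i)-G(x)$ given $(x^i,z^i)$ has norm at most $\varepsilon L_2^c\|x^i-x\|+\omega(z^i)$. Hence

$$\sup_x\|\mathbb EU_N(x)\|\le b\iint e^{-(\|u\|^2+\|v\|^2)/2}\big(\varepsilon L_2^ch\|u\|+\omega(z+hv)\big)\,du\,dv\to0.$$

Indeed, the contribution of $\omega$ from $\|v\|\le T$ tends to zero for each $T$ by the choice of $z$. The remaining contribution is uniformly small for large $T$, since $\omega$ is bounded.

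**Fluctuations.** Each coordinate of $Nh^m(U_N(x),V_N(x))$ is a sum of $N$ independent, uniformly bounded terms with second moments $O(h^m)$, uniformly in $x$. By Bernstein's inequality, a coordinate of $(U_N(x),V_N(x))$ differs from its mean by more than $t>0$ with probability at most $2\exp(-c_tNh^m)$, where $c_t>0$ does not depend on $x$ or $N$.

Take an $N^{-3}$-net of $\mathcal X$ with $O(N^{3d})$ points. Since $Nh^m/\log N\to\infty$, the union bound over the net is summable in $N$. By the Borel–Cantelli lemma, the largest deviation on the net tends to zero almost surely. The functions $U_N$, $V_N$ and their means have Lipschitz constants $O(h^{-m-1})=O(N^2)$, so the same holds on all of $\mathcal X$.

Thus, almost surely, $U_N\to0$ uniformly and $\inf_xV_N(x)$ is eventually bounded away from zero. This is Assumption 3. ∎
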